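# THE PRICE OF A PRIVATE STUDENT: LOWER BOUNDS FOR PRIVATE GENERATIVE LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE draws differentially private samples from an ensemble of generative teachers, and these samples can train a student. Every learnable class of distributions is now known to be privately learnable, but the known conversions require much more data. We study how much of this increase is unavoidable for *any* private algorithm. Our bounds are worst-case over classes, with error in total variation and inverse-polynomially small $\delta$.

For classes learnable from $d/\alpha^2$ records, private learning requires $\Theta(d^3\log(1/\delta)/(\alpha^4\varepsilon))$ records, which matches the recent upper bound of Afzali et al. Generating $T$ samples at constant error requires $\tilde\Theta(\min\{d\sqrt T,d^3\}/\varepsilon)$ records, so hot PATE is optimal up to logarithmic factors for $T\le d^4$. If a learner with $O(d)$ records also tolerates one fixed level of contamination, the cost of a student with constant error is $\tilde\Theta(d^{3/2}/\varepsilon)$.

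Finally, we construct classes that are agnostically learnable, with a constant approximation factor, from $O(d/\alpha^2)$ records, yet require $d\cdot2^{\Omega(\sqrt{\log d})}$ records privately. Agnostic learners therefore cannot in general be made private with polylogarithmic overhead.

## 1 INTRODUCTION

Private Aggregation of Teacher Ensembles (PATE) (Papernot et al., 2017) obtains differential privacy (DP) from models that were trained without it. Hot PATE (Cohen et al., 2023) extends the method to generative tasks. Its teachers sample with shared randomness, so teachers with similar distributions tend to cast the same vote, however diverse those distributions are. This suggests a general route to a private generative model.

### The teacher–student framework

1. Split the sensitive records among $n$ teachers, and let each teacher learn a distribution.
2. Privately draw $T$ synthetic records from the ensemble.
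3. Train a student on the synthetic records and publish it.

The scarce resource is sensitive data. Step 2 takes about $\sqrt T/\varepsilon$ teachers, each with its own training set. A lower bound for vote aggregation would not show that this much data is needed. A better algorithm could inspect the raw records, use overlapping teachers, or exploit full knowledge of the model class. This leads to our question:

*If a class of distributions can be learned from a given number of records, how many records does the best private algorithm need to generate from it, or to publish a student?*

Afzali et al. (2026) proved that the answer is always finite. Suppose that $m(\alpha)$ records suffice for error $\alpha$. Their private learner uses

$$O\!\left(m\!\left(\frac{1}{512\,m(\alpha/3)}\right)\frac{\log(4/\delta)}{\varepsilon}\right)\tag{1}$$

records at constant confidence. For agnostically learnable classes, their bound is quadratic in $m(\Theta(\alpha))$. Both bounds are far above the private sample complexity of familiar classes such as Gaussians. We show that (1) is optimal for polynomial learning rates. We also show that the quadratic bound can be improved, but not to a bound that is linear up to logarithmic factors.

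**Overview** The table summarizes our results for the rate $m(\alpha)=O(d/\alpha^2)$. It assumes constant error, constant $\varepsilon$ and sufficiently small inverse-polynomial $\delta$, and it omits logarithmic factors.

| Non-private learner | Private task | Records in the worst case |
|---|---|---|
| Realizable | Student | $d^3$ (Section 4) |
| Realizable | $T$ samples | $\min\{d\sqrt T,d^3\}$ (Section 5) |
| Realizable, and tolerant at one contamination level | Student | $d^{3/2}$ (Section 5) |
| Agnostic, with a constant factor | Student | between $d\,2^{\Omega(\sqrt{\log d})}$ and $d^{3/2}$ (Section 6) |

Section 2 derives the upper bounds that follow from hot PATE. Section 3 introduces our main tool, a *lock*, whose records describe other records in a fingerprinted way.

The agnostic bound needs the most structure. A distribution is easily made hard to learn privately by placing its description in rare records, but contamination can remove rare records. We instead place descriptions in rare *pairs* of common records. A private algorithm could then synthesize a fresh pair and learn from that. We block this with a tree of locks, in which any useful set of synthetic pairs can be traced one level further up.

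Our hard classes are finite and purpose-built. We make no claim about particular natural families, and we do not close the gap in the last row.

**Related work** Bun et al. (2024) gave a class that is learnable to one constant error but is not privately learnable to that error. Ben-David et al. (2023) used rare records that encode a distribution to separate learning from robust learning. Our realizable constructions build on these ideas, and add learnability at every accuracy at a prescribed rate.

The nested code in a lock is due to Boneh & Shaw (1998), and Boneh & Naor (2008) adapted it to erasures. Bun et al. (2014) derived DP lower bounds from fingerprinting codes. Lemma 4 is a variant of the correlation arguments of Tardos (2008), Dwork et al. (2015) and Steinke & Ullman (2017).

Correlated sampling was used for private learning by Ghazi et al. (2021). Raskhodnikova et al. (2021) studied private sampling from specific classes. The robust-to-private reductions of Asi et al. (2023) and Hopkins et al. (2023) concern finite-dimensional parameters and adversaries who see the sample. Agnostic learning only protects against changes to the distribution, and Section 6 exploits this difference.

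## 2 HOT PATE AS A LEARNER

Domains are countable, and $\mathrm{TV}$ denotes total variation distance. Neighboring datasets differ by replacing one record. Throughout, $0<\varepsilon\le1$ and $0<\delta<1/2$. The letter $c$ denotes a sufficiently small universal positive constant.

**Definition 1** (Learners and generators). Let $\mathcal C$ be a class of distributions. A learner maps i.i.d. records to a distribution $h$, which need not belong to $\mathcal C$. The learner is

1. *realizable with error $\alpha$* if $\mathrm{TV}(h,P)\le\alpha$ when the records come from $P\in\mathcal C$;
2. *$(\eta,\alpha)$-tolerant* if $\mathrm{TV}(h,P)\le\alpha$ when they come from any $Q$ within distance $\eta$ of $P\in\mathcal C$;
3. *$C$-agnostic with error $\alpha$* if $\mathrm{TV}(h,Q)\le C\inf_{P\in\mathcal C}\mathrm{TV}(P,Q)+\alpha$ when they come from any $Q$. Here $C\ge1$.

Non-private learners must succeed with probability $0.99$. Private learners need only succeed with probability $1/2$.

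A *$T$-generator* maps i.i.d. records from $P\in\mathcal C$ to $T$ outputs. These must admit a coupling with $T$ independent draws from $P$ in which at most $T/10$ positions differ in expectation.

We use the following form of hot PATE for homogeneous ensembles.

**Algorithm 1:** `HotPATE`

```
Input: teacher distributions p(1), ..., p(n)
σ ← 2·sqrt(T·ln(3/δ))/ε
repeat T times, independently:
    foreach token j do draw u_j ~ Exp[1]             // shared randomness
    foreach teacher i do y_i ← argmax_j p(i)_j / u_j
    s ← largest frequency among y_1, ..., y_n
    g ← a draw from N(0, σ²), clipped to [−n/20, n/20]
    if s + g ≥ 0.6n then output the most frequent token
    else output a fixed default token
```

**Lemma 1** (transfer). *If $n\ge\sqrt T\log(2T/\delta)/(c\varepsilon)$, then Algorithm 1 is $(\varepsilon,\delta)$-DP with respect to replacing one teacher. Given the teachers, its outputs are i.i.d. from some distribution $Q$. If at least $0.9n$ teachers are within distance $\eta$ of $P$, then $\mathrm{TV}(Q,P)\le10\eta$.*

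All proofs are in Appendix A. Since the outputs are i.i.d., a student that tolerates a perturbed distribution can learn from them.

**Theorem 1** (upper bounds). *Suppose that $\mathcal C$ has a realizable learner with error $\eta/10$ that uses $m_1$ records, and an $(\eta,\alpha)$-tolerant learner that uses $m_2$ records. Then it has an $(\varepsilon,\delta)$-DP realizable learner with error $\alpha$ that uses*

$$O\!\left(m_1\sqrt{m_2}\,\log(2m_2/\delta)/\varepsilon\right)$$

*records. Likewise, a $C$-agnostic learner with error $\alpha$ that uses $m$ records yields an $(\varepsilon,\delta)$-DP, $21C^2$-agnostic learner with error $21C\alpha$ that uses $O(m^{3/2}\log(2m/\delta)/\varepsilon)$ records. Both private learners succeed with probability at least $0.98$.*

## 3 LOCKS AND KEYS

Fix the number $N$ of records given to the private algorithm. Ruling out $N$ also rules out smaller numbers, since an algorithm may ignore records.

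A member $P$ of a hard class is specified by a *secret*. Each record has a *position* and a *content*, and the distribution of positions is the same for all members. A *key* $k$ has a public mass $w_k$ and a secret *value*. The value determines a distribution $P_k$ on the positions belonging to $k$, and $P$ contains the component $w_kP_k$. Unassigned mass is placed on a dummy record $\star$.

The value of a *leaf key* is a list of $8N$ tokens from a finite alphabet $\Sigma$. Its distribution is uniform on the records $(k,j,\mathrm{token}_j)$. We always take $\Sigma$ sufficiently large. Further keys are built recursively.

**Definition 2** (Lock). A lock with parameters $(B,b)$ has $B$ keys of equal mass, numbered $1,\dots,B$. It has $bB$ *children*, which are other keys, also of equal mass. Each child has a secret *type* in $\{0,\dots,B-1\}$, and each type occurs $b$ times. A key is a child of at most one lock.

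The *row* of key $i$ lists the values of the children of type at least $i$, with blanks for the other children. Rows are encoded as bit strings of a fixed length. The keys of a lock take one of two forms.

* An *open* key has $Nw_k\le1$. Its value is its row, and $P_k$ is the point mass on $(k,\mathrm{row})$.
* A *split* key has $Nw_k\ge7$. Its value consists of its row and $J_k=\lceil N^2w_k^2\rceil$ pads $r_j$. The distribution $P_k$ is uniform on the $2J_k$ records $(k,j,0,r_j)$ and $(k,j,1,r_j\oplus\mathrm{row})$. The two records with index $j$ are the two *sides* of *block* $j$.

Thus row $i$ describes all but an $i/B$ fraction of the children. The row of a split key can be read from the two sides of any one block.

Each class also has a *master* component of small mass, from which the whole secret can be recovered. It makes the class learnable to arbitrarily small error. A dataset is *master-free* if its master records have been replaced by $\star$, or if their contents are independent of all key values and types. A key is *hidden* if no row lists its value. In particular, children of type 0 are hidden.

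In the lower bounds we draw all tokens, pads and type assignments uniformly and independently. Given a hypothesis $h$, the secret and a parameter $\zeta\in(0,1)$, we *mark* keys from the bottom up:

* A leaf key $k$ is marked if $\sum_{x\in\operatorname{supp}P_k}\min\{h(x),P(x)\}\ge w_k/4$.
* Let $n_t$ count the marked children of type $t$ in a lock. Its key $i<B$ is marked if $n_i-n_{i-1}\ge\theta$, where $\theta:=2\sqrt{b\ln(1/\zeta)}$. Key $B$ is never marked.

**Lemma 2** (tracing).

1. *If the leaf keys have equal masses with sum $a$, and $\mathrm{TV}(h,P)\le a/2$, then at least a third of them are marked.*
2. *If at least $B^2\theta$ children of a lock are marked, and none of them is hidden, then some key of the lock is marked.*
3. *Let $h$ be the output of a $(1,\delta)$-DP algorithm on a master-free dataset of $N$ records. The probability that any hidden leaf key is marked is at most $\zeta$. A key of a lock, conditioned on being hidden, is marked with probability at most $700(\zeta+\delta)$.*

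Accuracy therefore pushes marks upward, while privacy keeps them off hidden keys. The next lemma shows that locks pose little difficulty without privacy, even under contamination.

**Lemma 3** (recovery). *Suppose that all locks have $B$ keys, and that the children of each lock have at most $\Lambda$ times the total mass of its keys. Let $w_0$ be the mass of $P$ outside the children of locks. For $n\ge1$, set*

* *$\rho=nw/2$ if all keys of locks are open and have mass $w\le1/n$;*
* *$\rho=n^2/(500N^2)$ if they are all split and $n\le N$.*

*From $O(n)$ records of any $Q$ with $\mathrm{TV}(P,Q)\le\eta$, one can compute a list of $2^{O(n)}$ distributions that, with probability at least $0.998$, contains an $h$ with*

$$\mathrm{TV}(h,P)\le w_0+10\Lambda\eta+\frac{1000}{\rho B}.$$

We combine this with the minimum distance estimator (Devroye & Lugosi, 2001, Chapter 6). Given a finite list $H$ and $O((1+\log|H|)/\alpha^2)$ fresh records from $Q$, it returns, with probability at least $0.999$, an $\hat h$ with

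$$\mathrm{TV}(\hat h,Q)\le3\min_{h\in H}\mathrm{TV}(h,Q)+\alpha.\tag{2}$$

## 4 REALIZABLE LEARNERS

The composition of $m$ with itself in (1) is necessary.

**Theorem 2.** *Let $m:(0,1]\to[1,\infty)$ be such that $\beta\,m(\beta)$ is non-increasing in $\beta$. Let $0<\alpha\le1/4$, put $m^*=m(1/m(4\alpha))$, and let $\delta\le c(\varepsilon/m^*)^3$. There is a finite class such that:*

1. *for every $\beta$, it has a realizable learner with error $\beta$ that uses $\lceil40\,m(\beta)\rceil$ records;*
2. *every $(\varepsilon,\delta)$-DP realizable learner with error $\alpha$ uses more than $m^*\ln(1/\delta)/(2\varepsilon)$ records.*

For every rate $m(\beta)=d/\beta^s$ with fixed $s\ge1$, this matches (1) up to a constant factor. For $s=2$ both bounds are

$$\Theta\!\left(\frac{d^3\log(1/\delta)}{\alpha^4\varepsilon}\right).$$

The class has a single lock, whose keys have total mass about $1/m(4\alpha)$. The keys describe the leaves, but only the master describes the keys. A non-private learner needs the master only when its target error is comparable to the mass of the keys, so the master can be very rare. A private learner needs it already at error $\alpha$.

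## 5 OPTIMALITY OF HOT PATE

The quadratic relation between data and private outputs cannot be improved in general, until there is enough data to apply (1).

**Theorem 3** (generation). *Let $d$ be sufficiently large, $T\ge1$ and $\delta\le c(\varepsilon/(dT))^2$. There is a finite class, realizably learnable from $O(d/\beta^2)$ records for every error $\beta$, for which every $(\varepsilon,\delta)$-DP $T$-generator uses*

$$\Omega\!\left(\min\{d\sqrt T,\,d^3\}/\varepsilon\right)$$

*records. Conversely, every class with this learning rate has such a generator that uses $O(\min\{d\sqrt T,d^3\}\log(2T/\delta)/\varepsilon)$ records.*

The exponent $3/2$ that Theorem 1 gives for $m_1,m_2=O(d)$ is also optimal.

**Theorem 4** (tolerant learners). *Fix $0<\alpha\le1/4$ and let $\eta=\alpha^2/10^5$. For all sufficiently large $d$ and $\delta\le c\varepsilon^2/d^4$, there is a finite class such that:*

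1. *it is realizably learnable from $O(d/\beta^2)$ records for every error $\beta$;*
2. *it has an $(\eta,\alpha)$-tolerant learner that uses $O(d/\alpha^4)$ records;*
3. *every $(\varepsilon,\delta)$-DP realizable learner with error $1/4$ uses $\Omega(d^{3/2}/\varepsilon)$ records.*

A lock loses polynomial factors in $B$, so these sharp bounds need a different code at the top. A *soft lock* is placed over $M\ge12d^2$ keys, called *top keys*. For each top key $k$, draw $u_k$ uniformly from $[0,1]$. Round it to $\tilde u_k$ on a grid of spacing at most $\min\{1/(2d),1/(200NM)\}$. We add two components:

* A *root* position, of mass $1/d$. Its content is a fresh random row, which lists the value of each top key $k$ independently with probability $\tilde u_k^2$.
* A single master record, of mass $1/d^3$, that contains the whole secret, including $\tilde u$.

The class consists of the secrets for which the empirical distribution function of $(\tilde u_k)$ is uniformly within $1/d$ of the uniform one.

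The *ideal experiment* draws an unrestricted random secret, uses $u$ in place of $\tilde u$ to draw the rows, and replaces master records by $\star$.

**Lemma 4** (selection). *Run an $(\varepsilon,\delta)$-DP algorithm on $N\le d^3/(100\varepsilon)$ records, with $\delta\le\varepsilon/25$.*

1. *Suppose that a $[0,1]$-valued function of the output and the secret has expectation at least $1/2$ for every member of the class. Then it has expectation at least $1/8$ in the ideal experiment.*
2. *For each top key, let $f_k\in\{0,1\}$ be a function of the output and the secret, excluding $u$ and $\tilde u$. Assume that $\sum_kf_k\le T$ always, and that $\mathbb E[f_k\mid u_k=0]\le\zeta'$ in the ideal experiment. Then, in that experiment,*

$$\mathbb E\sum_kf_k\le M\zeta'+\frac Nd\left(3\varepsilon\sqrt T+4\delta M\right).\tag{3}$$

For Theorem 3, the top keys are the tokens to be generated. For Theorem 4, they are the keys of $d$ separate locks. Lemma 2 extracts $\Omega(d)$ of them from any accurate student, whether or not the algorithm ever generated synthetic records.

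## 6 AGNOSTIC LEARNERS

The preceding classes rely on components of tiny mass, which contamination can remove. An agnostic learner must withstand contamination at every level. Even this does not make the overhead of privacy polylogarithmic.

**Theorem 5.** *There is a universal constant $C$ with the following property. For all integers $D\ge1$, $L\ge\max\{8,2^D\}$ and $d\ge L^{40D}$, there is a finite class such that:*

1. *for every $\alpha\in(0,1)$, it has a $C$-agnostic learner with error $\alpha$, which uses $O(d/\alpha^2)$ records if $\alpha\ge C2^{-D}$ and $O(d/\alpha^2+dL2^D)$ records otherwise;*
2. *every $(1,1/d)$-DP realizable learner with error $1/4$ uses more than $dL$ records.*

**Corollary 1.**

1. *For all sufficiently large $d$, some class is $C$-agnostically learnable from $O(d/\alpha^2)$ records for every $\alpha$, while $(1,1/d)$-DP learning to error $1/4$ requires more than $d\cdot2^{\sqrt{\log_2d}/7}$ records.*
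2. *For every fixed $\alpha_0\in(0,1)$ there is a $\gamma>0$ such that the following holds for all sufficiently large $d$. Some class is $C$-agnostically learnable with error $\alpha_0$ from $O(d/\alpha_0^2)$ records, while $(1,1/d)$-DP learning to error $1/4$ requires more than $d^{1+\gamma}$ records.*

*Both lower bounds hold on uncontaminated data.*

**The tree of locks.** Set $N=dL$, $B=L^4$ and $b=L^{24}$. Take a complete $b$-ary tree of depth $D$, and place $B$ keys at each node. The keys at depth $D$ are leaf keys. Every other node is a lock with split keys, whose children are the $bB$ keys at its child nodes. The keys at depth $j$ share mass $2^{j-D-1}$ equally.

The remaining mass $\mu=2^{-D-1}$ is the master, stored by secret sharing (Shamir, 1979). Let $q$ be a polynomial of degree at most $N$ over a sufficiently large finite field. Its constant term encodes all tokens, pads and types, and its other coefficients are uniform. A master record is $(x,q(x))$ for a uniform nonzero $x$. The class contains every choice of the secret and of these coefficients.

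Each level describes a level of only twice its own mass. Removing mass $\eta$ therefore costs a learner only $O(\eta)$ in error. On the other hand, a dataset of $N$ records reveals each row through just $O(1)$ complete blocks in expectation.

**Remark 1** (the exponent). Each round of tracing reduces the number of marked nodes by a factor $L^{O(1)}$, which allows about $\log d/\log L$ levels. The master is needed for non-private learning at error about $2^{-D}$. Keeping the rate $O(d/\alpha^2)$ thus limits $L$ to $2^{O(D)}$. Balancing the two constraints gives $\log L=\Theta(\sqrt{\log d})$.

## CONCLUSION

For inverse-polynomially small $\delta$, we determined the worst-case cost of private realizable learning at polynomial rates. At the rate $d/\alpha^2$ and constant error, hot PATE is optimal up to logarithmic factors for two tasks: generating up to $d^4$ samples, and training a student that tolerates one fixed level of contamination. For agnostic learners at this rate, the worst-case overhead lies between $2^{\Omega(\sqrt{\log d})}$ and $\tilde O(\sqrt d)$ at constant error and $\varepsilon$. Whether it is always $d^{o(1)}$ remains open here.

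## REFERENCES

- M. Afzali, H. Ashtiani, A. Bie, G. Kamath, P. Liu, A. Mouzakis, and V. Singhal. Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.
- H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. In *ICML*, 2023.
- S. Ben-David, A. Bie, G. Kamath, and T. Lechner. Distribution learnability and robustness. In *NeurIPS*, 2023.
- D. Boneh and M. Naor. Traitor tracing with constant size ciphertext. In *CCS*, 2008.
- D. Boneh and J. Shaw. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory*, 44(5), 1998.
- M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.
- M. Bun, G. Kamath, A. Mouzakis, and V. Singhal. Not all learnable distribution classes are privately learnable. In *ALT*, 2024.
- E. Cohen, B. Cohen-Wang, X. Lyu, J. Nelson, T. Sarlós, and U. Stemmer. Hot PATE: Private aggregation of distributions for diverse tasks. arXiv:2312.02132, 2023.
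- M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2024.
- L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Found. Trends Theor. Comput. Sci.*, 9(3–4), 2014.
- C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.
- B. Ghazi, R. Kumar, and P. Manurangsi. User-level differentially private learning via correlated sampling. In *NeurIPS*, 2021.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
- S. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.
- N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, and K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. In *ICLR*, 2017.
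- S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.
- A. Shamir. How to share a secret. *Commun. ACM*, 22(11), 1979.
- T. Steinke and J. Ullman. Tight lower bounds for differentially private selection. In *FOCS*, 2017.
- G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

## A PROOFS

We use group privacy in the following form. If $\mathcal A$ is $(\varepsilon,\delta)$-DP, the datasets $X$ and $X'$ differ in $r$ records, and $\varphi$ takes values in $[0,1]$, then

$$\mathbb E\,\varphi(\mathcal A(X))\le e^{\varepsilon r}\big(\mathbb E\,\varphi(\mathcal A(X'))+r\delta\big).\tag{4}$$

*Proof of Lemma 1.* Fix two neighboring ensembles and all the shared randomness. The vector of the $T$ largest frequencies has $\ell_2$ sensitivity at most $\sqrt T$. With unclipped noise, its release is $(\varepsilon,\delta/2)$-DP by the Gaussian mechanism (Dwork & Roth, 2014). Clipping occurs with probability at most $2T\exp(-n^2/(800\sigma^2))\le\delta/8$. Hence the vector of threshold outcomes is $(\varepsilon,\delta)$-DP.

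If a round can pass for either ensemble, its top frequency there is at least $0.55n\ge n/2+2$. Both ensembles then have the same majority token. The output is therefore the same function of the threshold outcomes for both ensembles, which proves privacy.

For accuracy, let $y^*=\arg\max_jP(j)/u_j$, which has law $P$. The probability that $y_i\ne y^*$ is at most $2\,\mathrm{TV}(p^{(i)},P)$ (Daliri et al., 2024, Theorem 3, with countable domains following by truncation). By Markov's inequality, more than $0.2n$ of the accurate teachers disagree with $y^*$ with probability at most $10\eta$. Otherwise $y^*$ has at least $0.7n$ votes and is output. □

*Proof of Theorem 1.* Train each teacher on $m_1$ fresh records and apply Lemma 1 with $T=m_2$. By Hoeffding's inequality, at least $0.9n$ teachers succeed with probability at least $0.99$. Then $\mathrm{TV}(Q,P)\le\eta$, and we run the tolerant learner on the outputs.

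In the agnostic case, let $P_0$ be the data distribution and $\Delta$ its distance from $\mathcal C$. Put $\eta=C\Delta+\alpha$, and use the given learner for both the teachers and the student. Then $\mathrm{TV}(Q,P_0)\le10\eta$. The student's distance from $P_0$ is at most $C(\Delta+10\eta)+\alpha+10\eta\le21C\eta$. □

*Proof of Lemma 2.* An unmarked leaf key contributes more than $3w_k/4$ to $\mathrm{TV}(h,P)=\sum_x(P(x)-h(x))_+$. This gives part 1.

For part 2, we have $n_0=0$. If no key is marked, then $n_i\le i\theta$ for all $i$, so fewer than $B^2\theta$ children are marked.

For part 3, first let $k$ be a hidden leaf key. Its sampled positions have mass at most $w_k/8$. The tokens at its other positions are independent of $h$, so the expected mass that $h$ assigns to the correct records at these positions is at most $1/|\Sigma|$. Thus $k$ is marked with probability at most $8/(w_k|\Sigma|)$. For large $\Sigma$ these probabilities sum to at most $\zeta$.

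Now let $k$ be key $i<B$ of a lock. Whether $k$ is hidden is independent of the types of the lock's children. Obtain $X'$ from the dataset by replacing the following records with $\star$:

* if $k$ is open, all its records;
* if $k$ is split, its side-1 records in blocks where side 0 was also sampled.

The number $r$ of replaced records depends only on the positions. Each remaining block of a split key shows one uniform string, independent of the row, because the pads of a hidden key occur nowhere else. So $X'$ can be generated without the row of $k$.

Condition on the positions, on the set $U$ of the $2b$ children of type $i-1$ or $i$, and on all the other types. The division of $U$ into its two types is uniform. It affects no row of this lock except row $i$, so it is independent of $X'$. The mark of a child depends only on the hypothesis and on the tokens and types further down. The division is therefore independent of the marks that the children receive from $\mathcal A(X')$.

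Given those marks, $n_i-n_{i-1}$ is a sum of at most $2b$ draws without replacement from a balanced population of signs. By Hoeffding (1963), it is at least $\theta$ with probability at most $\exp(-\theta^2/(4b))=\zeta$. Apply (4) for each fixed secret and dataset, and average. This gives

$$\Pr[k\text{ is marked}]\le\mathbb E[e^{2r}]\,(\zeta+\delta).$$

It remains to show that $\mathbb E[e^{2r}]\le e^{6.4}<700$. For an open key, $r$ is binomial with mean at most 1, and $e^2-1<6.4$.

For a split key, write $w=w_k$ and $J=J_k$. Condition on its side-0 records, whose number is $Y\sim\mathrm{Bin}(N,w/2)$. Each other record is replaced independently with probability at most $Yw/J$. Hence

$$\mathbb E[e^{2r}\mid Y]\le e^{6.4NYw/J}\le e^{\lambda Y},\qquad\lambda=\frac{6.4}{Nw}\le1.$$

Finally, $\mathbb E\,e^{\lambda Y}\le\exp\big(\tfrac{Nw}2(e^\lambda-1)\big)\le e^{Nw\lambda}=e^{6.4}$. □

*Proof of Lemma 3.* Draw a Poisson number of records with mean $n$. This number is $O(n)$ with probability at least $0.999$, and otherwise we give up.

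Form one candidate for every subset of the records. Read all the rows available in the subset, assign $w_kP_k$ to each child $k$ that they list, and put the remaining mass on $\star$. Inconsistent subsets give arbitrary candidates. There are $2^{O(n)}$ candidates in all.

By thinning, some subset of the records is a Poisson process with intensity $n\min\{P,Q\}$. We analyze its candidate, whose error is at most the mass it omits. Call a key *intact* if $\min\{P,Q\}$ retains at least $9/10$ of its mass. The other keys have total mass at most $10\eta$.

The rows of intact keys are read independently, and we claim that each is read with probability at least $\rho$. For an open key this follows from $1-e^{-0.9nw}\ge nw/2$.

For a split key, at most a fifth of its $2J$ records lose more than half their mass. So at least $3J/5$ blocks retain half the mass on both sides. Each such side is sampled with probability at least $nw/(8J)$. Since $J\le2N^2w^2$, the row is read with probability at least

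$$1-\exp\!\left(-\frac{3n^2}{640N^2}\right)\ge\frac{n^2}{500N^2}.$$

In each lock, let $i$ be the least index of a row that was read, or $B$ if there is none. The candidate omits an $i/B$ fraction of the lock's children. Split the keys $1,\dots,i$ into those that are intact and those that are not. Over all locks, the latter account for omitted mass at most $10\Lambda\eta$. The former have expected number at most $1/\rho$ in each lock, so they account for expected omitted mass at most $1/(\rho B)$ in total. Markov's inequality completes the proof. □

*Proof of Theorem 2.* The hypotheses imply that $m$ is non-increasing and that $m(\beta)\ge1/\beta$. Hence $m^*\ge m(4\alpha)$. Set

$$N=B=\left\lfloor\frac{m^*\ln(1/\delta)}{2\varepsilon}\right\rfloor\ge m^*,\qquad\zeta=\delta,\qquad b=\lceil36B^2\ln(1/\delta)\rceil.$$

Use one lock with open keys of total mass $\kappa=1/(4m(4\alpha))\le\alpha$. Its children are leaf keys of total mass $2\alpha$. The master is a single record of mass $1/(4m^*)\le\kappa$ that contains the secret.

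*Learning.* If the master is sampled, output $P$. Otherwise, use the sampled row of least index, if there is one, and put the remaining mass on $\star$. There are three cases.

* If $\beta\ge4\alpha$, this rule always succeeds.
* If $\beta\le1/m(4\alpha)$, it succeeds on seeing the master, whose mass is at least $1/(4m(\beta))$.
* Otherwise, any row $i\le\beta B/(4\alpha)$ gives error at most $2\kappa+2\alpha i/B\le\beta$. Since $\beta B/(4\alpha)\ge1$, these rows have total mass at least $\kappa\beta/(8\alpha)$. This is at least $1/(8m(\beta))$, because $\beta m(\beta)\ge4\alpha\,m(4\alpha)$.

With $\lceil40m(\beta)\rceil$ records, the failure probability is at most $e^{-5}<0.01$.

*Lower bound.* Suppose that a private learner succeeds with probability at least $1/2$ from $N$ records. Draw a random secret, and let $X^\circ$ be the dataset with its master records replaced by $\star$.

Success marks at least $bB/3\ge B^2\theta$ leaf keys. All keys of the lock are hidden. By Lemma 2, success on $X^\circ$ has probability at most $1400N\delta+\delta$.

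By Markov's inequality, with probability at least $3/4$ the original dataset has at most $N/m^*\le\ln(1/\delta)/(2\varepsilon)$ master records. Applying (4) on that event gives

$$\tfrac14\le\delta^{-1/2}(1400N\delta+\delta+N\delta)\le1402N\sqrt\delta.$$

This is false when $\delta\le c(\varepsilon/m^*)^3$. □

*Proof of Lemma 4.* For part 1, the Dvoretzky–Kiefer–Wolfowitz inequality shows that a random secret belongs to the class with probability at least $1-2e^{-M/(2d^2)}\ge0.99$. With probability at least $0.99$ there are at most $1/\varepsilon$ master records. By (4), the expectation after replacing them is at least $0.485/e-\delta/\varepsilon$. Using $u$ in place of $\tilde u$ changes the dataset with probability at most $0.01$ under the natural coupling. The remaining expectation exceeds $1/8$.

For part 2, condition on the positions, and let $I$ index the root records. For $i\in I$, let $x_{ik}$ indicate that row $i$ lists key $k$. Define

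$$\xi_{ik}=\frac{2(x_{ik}-u_k^2)}{u_k(1+u_k)}.$$

Given $u$, these variables are independent. They have mean zero and variance $4(1-u_k)/(1+u_k)\le4$.

Let $g_k(t)=\mathbb E[f_k\mid u_k=t]$. Given the bits $(x_{ik})_{i\in I}$, the variable $f_k$ is independent of $u_k$. Differentiating the likelihood of these bits gives

$$(1-t)\,g_k'(t)=\mathbb E\Big[f_k\sum_{i\in I}\xi_{ik}\ \Big|\ u_k=t\Big].$$

Integrate by parts over $[0,1]$ and sum over $k$. With $Z_i=\sum_kf_k\xi_{ik}$, we obtain

$$\mathbb E\sum_kf_k=\sum_kg_k(0)+\sum_{i\in I}\mathbb E\,Z_i.\tag{5}$$

Define $Z_i'$ in the same way, using the output of the algorithm when record $i$ is replaced by $\star$. Given $u$ and the secret, that output is independent of $(x_{ik})_k$. Hence $\mathbb E\,Z_i'=0$ and $\mathbb E(Z_i')^2\le4T$. The positive and negative parts of $Z_i'$ thus have equal expectations, each at most $\sqrt T$.

Both $|Z_i|$ and $|Z_i'|$ are at most $\sum_k|\xi_{ik}|$, which has expectation at most $2M$. Fix everything except the algorithm's randomness, apply DP separately to the positive and negative parts, and average. This gives

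$$\mathbb E\,Z_i\le(e^\varepsilon-e^{-\varepsilon})\sqrt T+4\delta M\le3\varepsilon\sqrt T+4\delta M.$$

Substitute this into (5) and average over the positions, using $\mathbb E|I|=N/d$. □

*Proof of Theorem 3.* The upper bound $O(d\sqrt T\log(2T/\delta)/\varepsilon)$ follows from Lemma 1 with teachers of error $1/200$. The other upper bound follows by sampling from the private learner (1), run with error and failure probability $1/20$.

For the lower bound, put

$$N=\left\lfloor\frac{\min\{d\sqrt T,d^3\}}{100\varepsilon}\right\rfloor,\qquad M=100(N+T+d^2).$$

Place a soft lock over $M$ top keys, which share the remaining mass equally. The value of top key $k$ is a single uniform token, and $P_k$ is the point mass on $(k,\mathrm{token}_k)$.

*Learning.* For any member of the class, the expected fraction of top keys missing from $s$ root rows is

$$\frac1M\sum_k(1-\tilde u_k^2)^s\le\int_0^1(1-t^2)^s\,dt+\frac1d\le\frac1{\sqrt s}+\frac1d.\tag{6}$$

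The first inequality holds because the integrand is monotone with values in $[0,1]$. The root and master together have mass at most $2/d$. By Markov's inequality, $O(1/\beta^2)$ root rows suffice whenever $\beta\ge1/(cd)$, and $O(d/\beta^2)$ records supply them. For smaller $\beta$, a sample of $5d^3=O(d/\beta^2)$ records contains the master with probability at least $0.99$.

*Lower bound.* Let $f_k$ indicate that $(k,\mathrm{token}_k)$ is among the outputs. An i.i.d. sample of size $T$ contains at least $0.9T$ distinct such records in expectation. A generator therefore has $\mathbb E\sum_kf_k\ge0.8T$ for every member. By Lemma 4, this expectation is at least $T/8$ in the ideal experiment.

If $u_k=0$, the token of $k$ appears only in that key's own records, whose number is binomial with mean at most 1. Once they are replaced, $f_k=1$ has probability at most $T/|\Sigma|\le\delta$. The group privacy calculation in Lemma 2 lets us take $\zeta'=1400\delta$.

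The terms of (3) that contain $\delta$ sum to $O(\delta d^2T^{3/2}/\varepsilon^2)\le T/100$. The remaining term is at most $3T/100$. This contradicts the lower bound $T/8$. □

*Proof of Theorem 4.* Set

$$N=\left\lfloor\frac{d^{3/2}}{1000\varepsilon}\right\rfloor,\quad B=12(N+d),\quad\zeta=\delta,\quad b=\lceil144B^2\ln(1/\delta)\rceil,\quad\lambda=\frac\alpha{100}.$$

Take $d$ locks with open keys and leaf children. Their $M=dB$ keys share mass $\lambda$ equally, and they are the top keys of a soft lock. The leaf keys share the remaining mass equally. That mass is at least $1/2$.

*Realizable learning.* If the root rows omit $j$ keys of a lock, the keys that they do list describe all but at most a $(j+1)/B$ fraction of its children. The total error is thus at most the omitted fraction of top keys plus $3/d$. Now use (6) and the master as in Theorem 3.

*Tolerant learning.* Apply Lemma 3 with $n=2000d/\lambda^2$, $\Lambda=1/\lambda$ and $\eta=\lambda^2/10$. For large $d$ we have $w_0\le2\lambda$ and $w=\lambda/(dB)\le1/n$. The list contains a distribution within $4\lambda$ of $P$. Applying (2) with accuracy $\lambda$ uses $O(d/\alpha^4)$ records. The result is within $13\lambda+4\eta\le\alpha$ of $P$.

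*Lower bound.* Let $f_k$ indicate that $k$ is the first marked key of its lock, so that $\sum_kf_k\le d$. In the ideal experiment, with probability at least $1/8-\delta$, the learner succeeds and no hidden leaf key is marked.

On that event, at least a third of the leaf keys are marked. So at least $d/6$ locks each have at least $bB/6\ge B^2\theta$ marked children. By Lemma 2, each of these locks has a marked key, and hence $\mathbb E\sum_kf_k\ge d/50$.

A top key with $u_k=0$ is hidden, so Lemma 2 lets us take $\zeta'=1400\delta$. With $T=d$, the right side of (3) is at most $3d/1000+O(\delta d^3/\varepsilon^2)<d/50$. This is a contradiction. □

*Proof of Theorem 5.* The tree has at most $2Bb^D\le L^{30D}$ keys, and each has mass at least $L^{-30D}$. In particular, every split key satisfies $Nw_k\ge7$.

*Learning.* Given $Q$, let $P$ be a closest member of the class, and let $\eta=\mathrm{TV}(P,Q)$. Apply Lemma 3 with $n=d$, $\Lambda=2$, $w_0=2^{-D}$ and $\rho=1/(500L^2)$. Then apply (2) with accuracy $\alpha/2$. Since $\rho B=L^2/500$, this uses $O(d/\alpha^2)$ records and gives

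$$\mathrm{TV}(\hat h,Q)\le63\eta+C_12^{-D}+\alpha/2\tag{7}$$

for a universal constant $C_1$. Take $C=63+32C_1$. If $\alpha\ge C2^{-D}$, we are done.

Otherwise, we add one candidate to the list before applying (2). Draw $n'=\lceil N/(c\mu)\rceil=O(dL2^D)$ further records. Find a polynomial of degree at most $N$ that agrees with the most distinct master records, and add the member it encodes, if there is one.

Suppose that $\eta\le\mu/16$. Since the field is large, with probability at least $0.999$ there are at least $\mu n'/2$ distinct correct master records and at most $\mu n'/4$ incorrect ones. A polynomial other than $q$ then agrees with at most $N+\mu n'/4<\mu n'/2$ of them. So $P$ is in the list, and the final error is at most $3\eta+\alpha/2$.

If instead $\eta>\mu/16$, then $2^{-D}<32\eta$, and (7) is at most $C\eta+\alpha$.

*Lower bound.* Draw a random member of the class and run a $(1,1/d)$-DP learner on $N$ records. The values of $q$ at any $N$ distinct nonzero points are uniform and independent of its constant term. The dataset is therefore master-free.

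Set $\zeta=L^{-40D}\ge1/d$. By Lemma 2, the probability that some hidden key is marked is at most

$$\zeta+1400\,L^{30D}\zeta<\tfrac12.$$

We show that every $h$ with $\mathrm{TV}(h,P)\le1/4$ marks a hidden key. Suppose that it does not. Let $\gamma_j$ be the fraction of nodes at depth $j$ that contain a marked key. The leaf keys have total mass $1/2$, so $\gamma_D\ge1/3$.

Our parameters satisfy $b/(4D)\ge B^2\theta$. Indeed, this is equivalent to $L^8\ge2560D^3\ln L$, which holds for $L\ge\max\{8,2^D\}$. So every lock with at least $b/(4D)$ marked children has a marked key, and

$$\gamma_{j+1}\le\gamma_j+\frac1{4D}\qquad(0\le j<D).$$

It follows that $\gamma_0\ge1/12>0$, so a key at depth 0 is marked. All such keys are hidden, which is a contradiction.

The learner thus succeeds with probability less than $1/2$ on a random member, and hence on some fixed member. □

*Proof of Corollary 1.* For part 1, take $D=\lfloor\sqrt{(\log_2d)/40}\rfloor$ and $L=2^D$. When $\alpha<C2^{-D}$, the extra term $dL2^D=d4^D$ is $O(d/\alpha^2)$.

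For part 2, take $D=\lceil\log_2(C/\alpha_0)\rceil$, $L=\lfloor d^{1/(40D)}\rfloor$ and $\gamma=1/(41D)$. □
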